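# Can Mamba Learn In Context When the Attacker Places the Outliers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) proved that a trained one-layer Mamba tolerates a large fraction of in-context outliers when they carry a signature seen in training. They also observed that Mamba's accuracy depends on where the outliers sit. We determine what one state space layer can do when the attacker chooses the positions. For every family of tasks, the layer is then no more robust than ungated linear attention with a tokenwise feature map of polynomial size. This holds for arbitrary input-dependent gates, rotations and readouts, at any polynomial number of bits of precision, once the prompt is polynomially longer than the state.

On Gaussian mixture classification, we deduce that a polynomial-size one-layer Mamba tolerates no constant fraction of adversarially placed outliers, even with a short convolution. In contrast, one layer tolerates every fraction below $1/2$ under random placement, and two layers do so under adversarial placement. The main proof treats the long-lived channels as a random walk on a group and shows that only the drift of this walk survives an attack.

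## 1 Introduction

Mamba (Gu and Dao, 2023) compresses its prompt into a state that is updated through input-dependent gates. Removing the gates leaves linear attention, whose state is a sum over the examples. It is natural to ask what the gates contribute to in-context learning (ICL).

Li et al. (2026) identify robustness as one contribution. Their trained one-layer Mamba suppresses outliers containing a positive combination of the training outlier patterns, even when the outlier fraction approaches one. Their guarantee for a linear Transformer stops at one half. This compares two sufficient conditions, for outliers that can be recognized one at a time.

Their experiments also reveal a weakness. A three-layer Mamba falls from 99.67% to 82.73% accuracy when the outliers move next to the query, while linear attention is hardly affected. This leads to the following questions.

> *Is there any task on which a gated recurrence is more robust than summation, wherever the outliers are placed? Can better weights remove the sensitivity to position, or must the architecture change?*

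### 1.1 Major Contributions

1. **A characterization of one layer under adversarial placement.** Every layer has polynomially many features with values in $\{-1,0,1\}$ whose means contain all that it can robustly learn (Theorem 1). Hence, on every task family, linear attention matches its outlier tolerance up to an arbitrarily small loss, with at most twice the error (Theorem 2).

2. **A failure that no training can repair.** On Gaussian mixture classification, any constant fraction of outliers reduces one layer to guessing, unless its size grows polynomially with the prompt length or exponentially in $d^{1/3}$, where $d$ is the input dimension (Theorem 3).

3. **The roles of placement and depth.** On the same task, the optimal tolerance $1/2$ is attained by one layer under random placement, and by two layers under adversarial placement (Theorem 4).

### 1.2 Related Works

**ICL with State Space Models.** The closest work is Li et al. (2026). Wang et al. (2025) connect recency bias to fragility, and Le Mercier et al. (2026) attack the hidden state of pretrained Mamba models. Arda et al. (2026) compare attention and state space models for ICL. Recency alone cannot prove Theorem 1, because a layer may have channels that never forget and that store individual examples in their digits.

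**Robust Statistics with Limited Memory.** Diakonikolas et al. (2022) estimate means robustly in near-linear memory from i.i.d. contaminated samples. Pensia et al. (2027) prove memory lower bounds, up to quadratic in the dimension, for i.i.d. streams. Blanc and Valiant (2024) show that secret random subsampling neutralizes an adaptive attacker. Our lower bound concerns an architecture and excludes every polynomial size.

**Reductions to Sums.** Theorem 2 reduces a layer to one round of statistical queries (Kearns, 1998). It is similar in spirit to the reduction of turnstile streaming algorithms to linear sketches by Li, Nguyen and Woodruff (2014). Their streams contain inverse updates. Our attacker has no inverse tokens and must leave most of the prompt intact.

**Techniques We Use.** The doubling argument of Lemma 3 is due to Babai and Szemerédi (1984). Lemma 4 is a finite-time version of the relation between entropy, drift and homomorphisms found by Karlsson and Ledrappier (2007) and Erschler and Karlsson (2010). Cycle decompositions of centered walks appear in Mathieu (2006). Lemma 6 follows the hidden-direction method of Diakonikolas et al. (2017, 2023). Theorem 2 uses a separating-hyperplane step as in Blanc et al. (2022), and Theorem 4 uses confidence weights as in Forney (1966).

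## 2 Problem Formulation

A prompt consists of examples $z_1,\dots,z_n$ in a standard Borel space $\mathcal Z$, followed by a query. A **layer** has a state $h\in\mathbb R^m$, divided into blocks, and updates block $i$ by

$$h_t^{(i)}=a_i(z_t)\,O_i(z_t)\,h_{t-1}^{(i)}+b_i(z_t).\tag{1}$$

Here $a_i(z)\in[0,1]$, the matrix $O_i(z)$ is orthogonal, $\|b(z)\|\le1$, and $\|h_0\|\le1$. The maps are otherwise arbitrary measurable functions. They may depend on $n$, but not on $t$.

Blocks of size one with $O_i=1$ give the recurrences of Mamba, Mamba-2, RetNet and gated linear attention. The gate of Li et al. is $a_i(z)=1-\sigma(w_i^\top z)$. Blocks of size two include complex diagonal models, and larger blocks allow noncommuting rotations. **Linear attention** is the case $a_i=1$, $O_i=I$.

A layer has **precision $p$** if each coordinate of its state is read with independent uniform noise in $[-2^{-p},2^{-p}]$. The recurrence itself is exact. A larger bound on $\|b\|$ can be absorbed by rescaling and increasing $p$. The prediction is an arbitrary function of the query and the reading of $h_n$.

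In a two-layer model, the second layer receives $z_t$ and a reading of the first layer's $h_t$. A layer with a **convolution of width $w$** may use the last $w$ examples in (1), with fixed padding on the left. Unless stated otherwise, $w=1$.

**Definition 1 (Placement).** The clean examples are i.i.d. from a task distribution.

- An **$\alpha$-attack** is a possibly randomized rule that replaces at most $\alpha n$ of them. It knows the model, the task and the clean examples, but not the query.
- Under **random placement at rate $\alpha$**, each position is marked with probability $\alpha$, independently of everything else. Only marked examples may be replaced, with arbitrary contents.

## 3 Main Theoretical Results

### 3.1 Main Theoretical Insights

**P1. Short memories can be erased.** If some example shrinks a block noticeably, repeating that example next to the query erases the block.

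**P2. Long memories protect only averages.** Every remaining block is invertible and has little room to gain entropy. An attacker can then control everything about it except a drift determined by a few averages.

**P3. Depth joins the two time scales.** A first layer can hold a window of examples, while a second averages the conclusions drawn from all windows.

### 3.2 Data and Tasks Modeling

Theorems 1 and 2 make no assumption on the data. Theorems 3 and 4 concern binary classification with a fixed signal strength $\beta>0$. A task is a unit vector $u\in\mathbb R^d$. An example is $z=(x,y)$, where

$$x=y(\beta u+\zeta),\qquad y\sim\mathrm{Unif}\{\pm1\},\quad \zeta\sim\mathcal N(0,I_d),\tag{2}$$

with $y$ and $\zeta$ independent. The query is the input of a fresh example. For a unit vector $e$, the classifier $\operatorname{sign}\langle e,x\rangle$ has error $\Phi(-\beta\langle e,u\rangle)$, where $\Phi$ is the normal distribution function.

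### 3.3 A Theoretical Comparison between One Layer and Linear Attention

**Theorem 1 (Only averages survive).** *There is an absolute constant $C$ with the following property. Let $\gamma,\delta\in(0,1)$, $p\ge1$, and $n\ge((m+p)/(\gamma\delta))^C$. For every layer (1) there is a measurable map*

$$\psi:\mathcal Z\to\{-1,0,1\}^r,\qquad r\le Cm^2(p+\log n)/\gamma,$$

*such that the following holds. Whenever two distributions satisfy*

$$\|\mathbb E_P\psi-\mathbb E_{P'}\psi\|_1\le\gamma\delta/1000,\tag{3}$$

*there are a $\gamma$-attack on $P$ and a $\gamma$-attack on $P'$ whose final states can be coupled with*

$$\Pr(\|h_n-h_n'\|>2^{-p})\le\delta .$$

**Remark 1.** One map $\psi$ serves all pairs $P,P'$. Applying the theorem with $p+\log_2(m/\delta)$ in place of $p$ makes the precision-$p$ readings $2\delta$-close in total variation. The bounds are polynomial in $p$, rather than in $2^p$, so the layer may have enough precision to retain many individual examples.

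**Theorem 2 (Linear attention is equally robust).** *Let $\mathcal D$ be any family of distributions on $\mathcal Z$, and let $\theta$ map $\mathcal D$ to a pseudometric space. Let $0\le\alpha'<\alpha\le1$ and $n\ge((m+p)/(\alpha-\alpha'))^{C'}$, for a suitable absolute constant $C'$.*

*Suppose that a layer of precision $p$, followed by some readout, estimates $\theta(D)$ within $\varepsilon$ with probability at least $3/4$, for every $D\in\mathcal D$ and every $\alpha$-attack. Then there is a map $\psi:\mathcal Z\to\{-1,0,1\}^r$, with*

$$r=O\big(m^2(p+\log n)/(\alpha-\alpha')\big),$$

*such that a function of $\frac1n\sum_t\psi(z_t)$ estimates $\theta(D)$ within $2\varepsilon$ with probability at least $0.99$, for every $D\in\mathcal D$ and every $\alpha'$-attack.*

**Remark 2.** The converse is immediate, since linear attention is a special case of (1). Theorem 2 is consistent with Li et al., whose baseline has no tokenwise feature map with which to discard recognizable outliers. It shows that, at depth one, any advantage surviving adversarial placement can be obtained from a tokenwise nonlinearity alone.

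### 3.4 The Tolerable Fraction of Outliers

**Theorem 3 (One layer fails).** *Fix $\alpha,\delta\in(0,1/2)$, $\beta>0$, and $w\ge1$. There is $c>0$ such that the following holds. For every one-layer model with convolution width $w$ and*

$$m+p+\log n\le\min\{n^c,\exp(cd^{1/3})\},\tag{4}$$

*some task (2) and some $\alpha$-attack give classification error at least $1/2-\delta$.*

**Theorem 4 (Random placement or a second layer suffices).** *For every $\alpha\in[0,1/2)$ there is $C_\alpha$ such that the following holds for fixed $\beta\ge C_\alpha$ and all $n\ge C_\alpha d$. There are models with $d$ real diagonal channels per layer and precision $O(d\log d)$ such that, on every task (2):*

*(a) one layer has error at most $\Phi(-\beta/2)+o_d(1)$ under random placement at rate $\alpha$;*

*(b) two layers have error at most $\Phi(-(1/2-\alpha)\beta)+o_d(1)$ under every $\alpha$-attack.*

**Remark 3.** No model tolerates a fraction above $1/2$, since the attacker can then give tasks $u$ and $-u$ the same prompt distribution. For polynomial-size models, sufficiently long polynomial prompts and large constant signal, the tolerable fractions are therefore exactly as follows.

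| | Random placement | Adversarial placement |
|---|---|---|
| One layer | $1/2$ | $0$ |
| Two layers | $1/2$ | $1/2$ |

In particular, Theorem 1 cannot extend to two layers.

## 4 Conclusion, Limitations, and Future Works

When the attacker places the outliers, one state space layer has the same power as linear attention with a feature map. A second layer removes this restriction, and on Gaussian mixtures it raises the tolerable fraction from zero to one half.

The polynomial in Theorem 1 has a large degree, and we do not claim that its attacks are efficient. The theorem does not cover position-dependent transitions or the general contractions used by DeltaNet. Theorem 4 is a construction with unrestricted tokenwise maps. Whether gradient descent finds a two-layer model with this guarantee remains open.

## Appendix A. Proof Sketch of Main Theorems

We erase the fast blocks and regard the examples as elements of a group acting on the slow blocks. The relevant part of this group has small logarithmic volume (Lemma 1), so a random walk quickly becomes almost invariant under its own steps (Lemma 2).

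Every example is nearly a short word in a few fixed examples. The exponents in that word define $\psi$ (Lemma 3). If (3) holds, a walk taking $P$-steps forward and $P'$-steps backward has almost no drift, and a few extra steps close it into a loop (Lemma 4). Routing probability mass around translates of these loops gives two forward processes with exactly the same final law (Lemma 5). These processes are the attacks.

Theorem 3 then follows by hiding the sign of $u$ from $\psi$ (Lemma 6).

## Appendix B. Key Lemmas

For Lemmas 1–5, fix the setting of Theorem 1 and put

$$\xi=\gamma\delta/1000,\qquad \Lambda=16m(p+3+\ln n)/\gamma,\qquad \varepsilon_0=2^{-p}n^{-5}.$$

A block is **fast** if $a_i(z)\le1-\Lambda/n$ for some $z$, and **slow** otherwise.

An element of the group $G$ consists of an integer counter and, on each slow block, a map $h\mapsto aOh+b$ with $a>0$ and $O$ orthogonal. The product $kk'$ applies $k$ first and then $k'$, and adds the counters. Each example defines an element with counter $1$. If $m_i$ is the dimension of block $i$, the measure

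$$\mathrm{vol}=\text{counting measure}\ \times\prod_{i\ \text{slow}}a_i^{-m_i-1}\,da_i\,dO_i\,db_i$$

is invariant under right multiplication. Here $dO_i$ is Haar probability measure. Densities on $G$ refer to vol. If $k$ has density $\rho$, then $\rho y$ denotes the density of $ky$.

Let $U$ consist of the elements with counter zero and with $|\ln a_i|$, $\|O_i-I\|_{\rm op}$ and $\|b\|$ all less than $\varepsilon_0$. Call an element **tame** if all $|\ln a_i|\le3\Lambda/n$, $\|b\|\le2$, and its counter lies in $\{-1,0,1\}$.

**Lemma 1.** *All products of at most $5n$ tame elements lie in a set of volume at most $2^S\mathrm{vol}(U)$, for an integer $S$ with $\Lambda\le S=O(m^2(p+\log n)/\gamma)$.*

By increasing $C$, we may assume that $n$ exceeds any fixed polynomial in $S/\xi$. In particular, examples and elements of $U^{-1}U$ are tame.

**Lemma 2.** *Start a walk uniformly on $U$, and multiply on the right by i.i.d. tame steps with law $\mu$. For $N<5n$, its densities satisfy*

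$$\sum_{t<N}\int\|\rho_ty-\rho_{t+1}\|_1^2\,\mu(dy)\le2S.$$

**Lemma 3.** *There are examples $g_1,\dots,g_r$, with $1\le r\le S$, such that the following holds. To every example $z$ one can measurably assign two subsequence products $c_z,c_z'$ of $g_1\cdots g_r$ for which $\bar z=c_z^{-1}c_z'$ has counter $1$ and*

$$\|\bar z(h)-z(h)\|=O(S^2\varepsilon_0)(1+\|h\|).\tag{5}$$

*Both $\bar z$ and $\bar z^{-1}$ are tame.*

Define

$$\psi_j(z)=\mathbf 1[g_j\text{ is used in }c_z']-\mathbf 1[g_j\text{ is used in }c_z].$$

We distinguish three kinds of **letters**:

- an *example letter* $z$, which acts as $\bar z$;
- a *generator letter* $g_j$, which acts as $g_j$;
- a *silent letter*, which is an element of $U^{-1}U$, such as the identity $1$.

A **loop** is a sequence of letters $y_i$ with signs $\sigma_i\in\{\pm1\}$ such that $y_1^{\sigma_1}\cdots y_j^{\sigma_j}=1$.

**Lemma 4.** *Assume (3), and put $\ell=\lceil144S^6/\xi^3\rceil$ and $q=(1-\xi)/4$. There is a random loop of length at most $L=4S\ell$ with the following properties. Let $\nu_\pm$ be the expected counting measure of its letters of sign $\pm$, divided by $2\ell$. Then:*

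1. *the total masses satisfy $|\nu_+|+|\nu_-|\le1$;*
2. *on example letters, $\nu_+=qP$ and $\nu_-=qP'$;*
3. *each $\nu_\pm$ gives mass at most $2\xi$ to generator letters.*

Let $\pi_\pm$ be $\nu_\pm$, completed to a probability measure by adding mass at the silent letter $1$.

**Lemma 5.** *For $N\le4n$ there are two processes $(K_0^\pm,Y_1^\pm,\dots,Y_N^\pm)$, with $K_0^\pm$ uniform on $U$ and $Y_t^\pm$ letters, such that:*

1. *the products $K_0^+Y_1^+\cdots Y_N^+$ and $K_0^-Y_1^-\cdots Y_N^-$ have the same law;*
2. *each $Y_t^\pm$ is drawn jointly with a nominal letter whose law, given the past, is $\pi_\pm$;*
3. *in each process, the expected number of steps at which the actual and nominal letters differ is at most $9L\sqrt{Sn}$.*

**Lemma 6.** *Fix $\alpha\in(0,1)$, $\beta>0$ and an integer $k\ge1$. There is $c_1>0$ such that, for all large $d$, there are probability measures $\lambda_\pm$ on $\mathbb R$ with $\lambda_\pm(\{\pm\beta\})\ge1-\alpha/4$ and the following property. Let $P_{u,\pm}$ be the law (2) with $\beta$ replaced by an independent draw from $\lambda_\pm$. For uniform $u$ and every measurable function $f$ of $k$ examples with $|f|\le1$,*

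$$\mathbb E_u\left|\mathbb E_{P_{u,+}^{\otimes k}}f-\mathbb E_{P_{u,-}^{\otimes k}}f\right|\le\exp(-c_1d^{1/3}).$$

## Appendix C. Proof of Main Theorems

### C.1 Proof of Theorem 1

Apply Lemma 5 with $N=\lfloor(1-\gamma/2)n/q\rfloor\le4n$. We describe the attack on $P$, using the plus process. The attack on $P'$ uses the minus process in the same way.

**The corrupted prompt.** Each actual example letter or generator letter prints its example at the next free position. Silent letters print nothing. Afterward, for each fast block $i$, append $\lfloor\gamma n/(8m)\rfloor$ copies of a fixed example with $a_i\le1-\Lambda/n$. Pad to length $n$ with a fixed example.

**The clean prompt.** Suppose that a nominal letter is an example letter, and that the next free position has no clean value yet. Assign this example as its clean value. At the end, fill all unassigned positions with independent draws from $P$.

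Each assigned value is a fresh draw from $P$. Whether and where it is assigned depends only on the past and on the kind of the nominal letter. Thus the clean prompt is i.i.d. from $P$. The attack samples the corrupted prompt from its conditional law given the clean one.

**The budget.** Let $B\sim\mathrm{Bin}(N,q)$ count the nominal example letters. Let $E$ be the number of nominal generator letters plus the number of disagreements between actual and nominal letters. Then

$$\mathbb EE\le8\xi n+9L\sqrt{Sn}\le9\xi n.$$

By the inequalities of Markov and Chebyshev, with probability at least $1-\delta/2$,

$$E\le\gamma n/16,\qquad |B-(1-\gamma/2)n|\le\gamma n/16.\tag{6}$$

On this event, at most $B+E\le(1-3\gamma/8)n$ examples are printed, so the suffix fits.

A nominal example letter produces an unchanged position, with two exceptions. Its own step may be a disagreement, or an earlier disagreement may have assigned that position and printed nothing. Hence at least $B-2E\ge(1-\gamma)n$ positions are unchanged. If (6) fails, let the attack change nothing.

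**The final states.** Couple the two processes so that their final products are equal. With probability at least $1-\delta$, both satisfy (6). Their counters agree, so they print equally many examples and receive identical suffixes.

Compare the true slow state after the printed examples with the image of $h_0$ under the final product. The initial element and each silent letter move a vector $h$ by $O(\varepsilon_0)(1+\|h\|)$. Each example letter incurs the error (5). The true transitions are nonexpansive, and true states have norm at most $n+1$. By induction, the accumulated error is

$$O(n^2S^2\varepsilon_0)\le2^{-p}/4.$$

The two true slow states therefore differ by at most $2^{-p}/2$. The common suffix cannot increase this distance.

Before the suffix, the fast states differ by at most $4n$. The suffix multiplies the difference in each fast block by at most

$$\exp(-\gamma\Lambda/(16m))=e^{-p-3}/n.$$

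Their final distance is thus also at most $2^{-p}/2$. ∎

### C.2 Proof of Theorem 2

Put $\gamma=(\alpha-\alpha')/2$, $\delta=1/8$ and $\eta=\gamma\delta/2000$. Take $\psi$ as in Remark 1. Call $D\in\mathcal D$ *compatible* with a vector $s$ if some $P$ satisfies

$$\mathrm{TV}(P,D)\le\alpha',\qquad \|\mathbb E_P\psi-s\|_1\le\eta.$$

Given the observed average $s$ of $\psi$, output $\theta(D)$ for any compatible $D$, if there is one.

**Compatible tasks are close.** Let $D,D'$ be compatible with $s$, with witnesses $P,P'$. Maximal coupling turns a $D$-prompt into a $P$-prompt using at most $(\alpha'+\gamma)n$ replacements, except with probability $0.01$. Follow this by the attack of Theorem 1, and change nothing if the total exceeds $\alpha n$. Do the same for $D'$.

The two readings are within $2\delta+0.02<1/2$ in total variation. Each task's success event has probability at least $3/4$ under its own law, so some output is successful for both. Hence $\theta(D)$ and $\theta(D')$ are within $2\varepsilon$.

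**The true task is compatible.** Let $D$ be the true task. For $\|\lambda\|_\infty\le1$, put $f=\langle\lambda,\psi\rangle$ and $f^*=\max f$. Let $t\in[-r,f^*]$ be an $\alpha'$-quantile of $f$ under $D$. Moving the lowest $\alpha'$ mass to a maximizer of $f$ gives a law $P_\lambda$ with $\mathrm{TV}(P_\lambda,D)\le\alpha'$ and

$$\mathbb E_{P_\lambda}f=\mathbb E_D\max(f,t)+\alpha'(f^*-t).$$

Let $\widehat{\mathbb E}$ denote the clean empirical average. Every $\alpha'$-attack satisfies

$$\langle\lambda,s\rangle\le\widehat{\mathbb E}\max(f,t)+\alpha'(f^*-t).$$

Symmetrization and the contraction inequality, applied to $(f-t)_+$, give

$$\mathbb E\sup_{\|\lambda\|_\infty\le1,\ |t|\le r}(\widehat{\mathbb E}-\mathbb E_D)\max(f,t)\le4r/\sqrt n.$$

The supremum is nonnegative, so it is at most $\eta/2$ with probability at least $0.99$. On that event, $\langle\lambda,s-\mathbb E_{P_\lambda}\psi\rangle\le\eta/2$ for every $\lambda$. By duality, $s$ is within $\ell_1$-distance $\eta/2$ of the convex set $\{\mathbb E_P\psi:\mathrm{TV}(P,D)\le\alpha'\}$. Thus $D$ is compatible. ∎

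### C.3 Proof of Theorem 3

Since $m+p\ge2$, taking $c$ small in (4) forces both $n$ and $d$ to be large.

Put $k=\lceil4w/\alpha\rceil$, and divide the prompt into frames of length $k+w-1$. Overwrite the last $w-1$ examples of each frame, and any incomplete final frame, with the padding example. This costs at most $\alpha n/4+k+w$ replacements.

Each complete frame now acts through a function of its $k$ remaining examples. After dividing the state by $k+w$, this action has the form (1).

Apply Theorem 1 to the frames, with budget $\alpha/4$, failure probability $\delta/4$, and accuracy exponent $p+\log_2(4m(k+w)/\delta)$. Its length condition follows from (4) for small $c$. The resulting map has $r=O(\exp(3cd^{1/3}))$ coordinates.

Apply Lemma 6 to each coordinate and sum. For small $c$, there is a $u$ for which $P_{u,+}^{\otimes k}$ and $P_{u,-}^{\otimes k}$ satisfy (3) with these parameters.

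The attacker first converts clean examples of task $\pm u$ into examples from $P_{u,\pm}$. This costs at most $\alpha n/3$ replacements, except with probability $\delta/4$. It then writes the padding and applies Theorem 1, replacing at most $\alpha n/4$ further examples. The total is at most $\alpha n$. On the exceptional event, it changes nothing.

The readings under $u$ and $-u$ are now within $\delta$ in total variation, and both convolution buffers contain only padding. Moreover, $(x,y)$ follows task $u$ exactly when $(x,-y)$ follows task $-u$. The two classification errors therefore sum to at least $1-\delta$. ∎

### C.4 Proof of Theorem 4

Put $\varepsilon=(1/2-\alpha)/12$, and choose $c_0$ with $\Phi(1-c_0)\le\varepsilon/2$. Let $W=\lceil C_0d/\varepsilon^2\rceil$, for a large absolute constant $C_0$. Choose $C_\alpha$ so that $c_0^2/\beta^2\le\varepsilon$ and $n\ge W/\varepsilon$.

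**The first layer stores a window.** Clip the coordinates of $y_tx_t$ to $[-\beta-d,\beta+d]$ and round them to multiples of $1/d$. Call the result $v_t$. Encode the $Q=O(d^2)$ possible coordinate values by the digits $2,4,\dots,2Q$. In each coordinate, use

$$h_t=\frac{h_{t-1}+\text{digit}_t/\sqrt d}{2Q+2},\qquad h_0=0.$$

Two histories that differ within their last $W$ digits give states at least $(2Q+2)^{-W}/\sqrt d$ apart. Precision $O(W\log d)$ therefore determines the last $W$ vectors $v_s$. It also reveals whether $t<W$, since missing digits are zero.

**An estimate with a confidence.** For $t\ge W$ and a unit vector $e$, let

$$R_t(e)=\max_{\|v\|=1}\frac1W\,\#\{s\in(t-W,t]:\langle v,v_s-\beta e\rangle>c_0\}.$$

Let $e_t$ minimize $R_t$, and put $\kappa_t=(1/2-R_t(e_t))_+$.

Suppose that $\beta\|e-u\|>2c_0$, and take $v=(u-e)/\|u-e\|$. Every point satisfies $\langle v,v_s-\beta e\rangle>c_0$ or $\langle-v,v_s-\beta u\rangle>c_0$. Thus

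$$R_t(e)+R_t(u)\ge1.\tag{7}$$

We claim that, for any contents of the window,

$$\kappa_t\langle e_t,u\rangle\ge1/2-R_t(u)-\varepsilon.\tag{8}$$

If $\beta\|e_t-u\|\le2c_0$, then $\langle e_t,u\rangle\ge1-2\varepsilon$ and $1/2-R_t(u)\le\kappa_t\le1/2$, which proves (8). Otherwise, (7) and minimality give $R_t(u)\ge1/2$ and $\kappa_t\le R_t(u)-1/2$, which again proves it.

Let $\alpha_t$ be the replaced fraction of the window. Rounding moves an unclipped vector by at most $1$. By the VC inequality for halfspaces and a Gaussian tail bound for clipping,

$$R_t(u)\le\alpha_t+\varepsilon,\tag{9}$$

except on an event of probability $o_d(1)$ determined by the clean window.

**(a)** Under random placement, $\alpha_n\le\alpha+\varepsilon$ with probability $1-o_d(1)$. Then (9) gives $R_n(e_n)\le R_n(u)<1/2$. By (7), $\langle e_n,u\rangle\ge1-2\varepsilon\ge1/2$. Predict with $e_n$.

**(b)** The second layer uses

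$$\tilde h_t=(1-\varepsilon/n)\tilde h_{t-1}+(\varepsilon/n)\kappa_te_t,\qquad \tilde h_0=0,$$

with input zero for $t<W$. By Markov's inequality, with probability $1-o_d(1)$ at most $\varepsilon n$ clean windows are exceptional for (9). Every attack satisfies $\sum_t\alpha_t\le\alpha n$. Summing (8) gives

$$\frac1n\sum_{t\ge W}\kappa_t\langle e_t,u\rangle\ge1/2-\alpha-4\varepsilon=8\varepsilon.$$

Let $\hat h$ be the reading of $\tilde h_n$, divided by $\varepsilon$. The decay factors lie in $[1-\varepsilon,1]$, so $\hat h$ is within $\varepsilon$ of $\frac1n\sum_t\kappa_te_t$, including reading noise. Hence

$$\frac{\langle\hat h,u\rangle}{\|\hat h\|}\ge\frac{7\varepsilon}{1/2+\varepsilon}\ge12\varepsilon=1/2-\alpha.$$

Predict with $\hat h$. ∎

## Appendix D. Proof of Supportive Lemmas

### D.1 Proof of Lemma 1

The products in question have $|\ln a_i|\le15\Lambda$, $\|b\|\le10ne^{15\Lambda}$, and counter at most $5n$ in absolute value. This region has volume at most $\exp(O(m\Lambda+m\log n))$.

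The orthogonal group in dimension $j$ is covered by $(3/\varepsilon_0)^{j^2}$ operator-norm balls of radius $\varepsilon_0$ centered in the group. These balls have equal Haar measure. Consequently $\mathrm{vol}(U)\ge(\varepsilon_0/m)^{O(m^2)}$. Taking the logarithm of the ratio proves the lemma. ∎

### D.2 Proof of Lemma 2

Let $H(\rho)=-\int\rho\ln\rho$. This is finite for our densities, which are bounded and have support of finite volume. Right multiplication preserves $H$, and $\rho_{t+1}=\int\rho_ty\,\mu(dy)$. Therefore

$$H(\rho_{t+1})-H(\rho_t)=\int\mathrm{KL}(\rho_ty\,\|\,\rho_{t+1})\,\mu(dy).$$

We have $H(\rho_0)=\ln\mathrm{vol}(U)$, and Lemma 1 gives $H(\rho_N)\le H(\rho_0)+S\ln2$. Sum over $t$ and apply Pinsker's inequality. ∎

### D.3 Proof of Lemma 3

Start with $A_0=U$. Whenever an example $g_{j+1}$ satisfies $A_jg_{j+1}\cap A_j=\emptyset$, put $A_{j+1}=A_j\cup A_jg_{j+1}$. The first step is possible because of the counter. Each step doubles the volume, so Lemma 1 forces the procedure to stop at some $r\le S$.

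Every example $z$ then satisfies $A_rz\cap A_r\ne\emptyset$. Thus $cz=vc'$ for two subsequence products $c,c'$ and some $v\in U^{-1}U$. Choose the first such pair $(c,c')$ in a fixed order. This choice is measurable because $U^{-1}U$ is open.

Now $z=c^{-1}vc'$ and $\bar z=c^{-1}c'$ have the same counter. Since $n\gg S\Lambda$, the maps $c^{-1}$ and $c'$ have Lipschitz constants at most $2$ and translations of norm $O(S)$. The element $v$ moves $h$ by $O(\varepsilon_0)(1+\|h\|)$. This proves (5).

The logarithmic scale factors of $\bar z$ differ from those of $z$ by at most $2\varepsilon_0$. Together with (5), this shows that $\bar z$ and its inverse are tame. ∎

### D.4 Proof of Lemma 4

Let $\Gamma$ be the subgroup generated by $g_1,\dots,g_r$. For $k\in U\Gamma$, let $|k|$ be the least length of a word $w$ in the $g_j^{\pm1}$ with $k\in Uw$. Right multiplication by $g_j^{\pm1}$ changes $|k|$ by at most one.

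Start $Z_0$ uniformly on $U$ and take $\ell$ independent steps with the following law $\mu$:

- with probability $(1-\xi)/2$, take $\bar z$ with $z\sim P$;
- with probability $(1-\xi)/2$, take $\bar z^{-1}$ with $z\sim P'$;
- with probability $\xi$, take a uniform element of $\{1,g_1,\dots,g_r\}$.

Let $\rho_t$ be the density of $Z_t$. Each of $1,g_1,\dots,g_r$ has $\mu$-mass at least $\xi/(2S)$. Lemma 2, Cauchy–Schwarz and the triangle inequality through $\rho_{t+1}$ give

$$\frac1\ell\sum_{t<\ell}\|\rho_tg_j-\rho_t\|_1\le\vartheta:=\frac{4S}{\sqrt{\xi\ell}}.\tag{10}$$

By right invariance, the same bound holds for $g_j^{-1}$. For a word of length $i$, it holds with $i\vartheta$.

For $g\in\Gamma$, define

$$\Delta(g)=\frac1\ell\sum_{t<\ell}\mathbb E\big(|Z_tg|-|Z_t|\big).$$

Telescope along a word $w_1\cdots w_j$ in the generators and their inverses. The $i$th increment integrates the function $k\mapsto|kw_i|-|k|$, which is bounded by one, against $\rho_tw_1\cdots w_{i-1}$. By (10), its average over $t$ differs from $\Delta(w_i)$ by at most $(i-1)\vartheta$.

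In particular, $|\Delta(g_j)+\Delta(g_j^{-1})|\le\vartheta$. Since $\bar z$ is a word of length at most $2r$ with exponent vector $\psi(z)$,

$$\Big|\Delta(\bar z^{\pm1})\mp\sum_j\psi_j(z)\Delta(g_j)\Big|\le(2r^2+r)\vartheta\le\xi.$$

Using $|\Delta(g_j)|\le1$, $|Z_0|=0$ and (3), we obtain

$$\frac{\mathbb E|Z_\ell|}{\ell}=\int\Delta\,d\mu\le\tfrac12\|\mathbb E_P\psi-\mathbb E_{P'}\psi\|_1+2\xi\le3\xi.$$

Write $Z_\ell=vw$, with $v\in U$ and $w$ the first shortest word in a fixed order. The $\ell$ steps of the walk have product $Z_0^{-1}vw$. Following them by $w^{-1}$ and then by the silent letter $v^{-1}Z_0$ gives a loop.

Its length is at most $\ell+2r\ell+1\le L$. Its expected length is at most $\ell+3\xi\ell+1\le2\ell$. Its example letters all come from the walk, which gives $qP$ and $qP'$. It has at most $4\xi\ell$ generator letters in expectation. ∎

### D.5 Proof of Lemma 5

Let $\pi=(\pi_++\pi_-)/2$, and let $\rho_t$ be the density of the $\pi$-walk started uniformly on $U$. We make both partial products have density $\rho_t$ at every time. Fix $t$ and write $\rho=\rho_t$.

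**Two flows with the same effect.** For a loop $\omega$ from Lemma 4, let $w_0=1,w_1,\dots,w_j=1$ be its partial products. Put

$$f_\omega(k)=\min_i\rho(kw_i).$$

Define two measures on pairs of a group element and a letter, writing $[\,\cdot\,]$ for a point mass:

$$F_+=\frac1{2\ell}\,\mathbb E_\omega\sum_{i:\sigma_i=+}\int f_\omega(k)\,[kw_{i-1},y_i]\,dk,$$

$$F_-=\frac1{2\ell}\,\mathbb E_\omega\sum_{i:\sigma_i=-}\int f_\omega(k)\,[kw_i,y_i]\,dk.$$

Right invariance gives $0\le F_\pm\le\rho\otimes\nu_\pm$. A letter of negative sign satisfies $kw_iy_i=kw_{i-1}$. Telescoping around each loop therefore gives, for every bounded measurable $\phi$,

$$\int\big(\phi(ky)-\phi(k)\big)\,d(F_+-F_-)=0.\tag{11}$$

Let $d_t$ be the total mass of $(\rho\otimes\nu_+-F_+)+(\rho\otimes\nu_--F_-)$. For every loop,

$$1-\int f_\omega\le\sum_i\int|\rho(kw_{i-1})-\rho(kw_i)|\,dk=\sum_i\|\rho y_i-\rho\|_1.$$

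Each loop has at most $L$ letters, so

$$d_t\le2L\int\|\rho_ty-\rho_t\|_1\,\pi(dy)\le6L\int\|\rho_ty-\rho_{t+1}\|_1\,\pi(dy).$$

The last step uses the triangle inequality and $\pi(\{1\})\ge1/2$. Lemma 2 and Cauchy–Schwarz now give

$$\sum_{t<N}d_t\le6L\sqrt{2SN}.\tag{12}$$

**The transition rules.** Define

$$M_\pm=\tfrac12\rho\otimes(\nu_++\nu_-)\pm\tfrac12(F_+-F_-).$$

These measures are nonnegative, because $F_\pm\le\rho\otimes\nu_\pm$. Their first marginals are at most $\rho$, because $|\nu_+|+|\nu_-|\le1$. Complete each to have first marginal $\rho$ by assigning the remaining mass to the letter $1$.

Given the current product $k$, draw the next letter from the conditional law of the completed $M_\pm$. By (11), the next product has density $\rho_{t+1}$ for either sign.

Before completion,

$$M_\pm-\rho\otimes\nu_\pm=\pm\tfrac12\big((\rho\otimes\nu_--F_-)-(\rho\otimes\nu_+-F_+)\big).$$

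The completed law is therefore within $d_t/2$ of $\rho\otimes\pi_\pm$ in total variation. Given $k$, couple the actual letter maximally with a nominal letter from $\pi_\pm$. By (12), the expected number of disagreements is at most $3L\sqrt{2SN}\le9L\sqrt{Sn}$. ∎

### D.6 Proof of Lemma 6

Let $J=\lfloor c_2d^{1/3}\rfloor$ and $R=8\beta J/\alpha$, with $c_2>0$ chosen below.

**Matching moments.** For a polynomial $Q$ of degree at most $J$, Bernstein's inequality states that

$$|Q'(s)|\le \frac{J}{\sqrt{R^2-s^2}}\max_{[-R,R]}|Q|,\qquad |s|<R.$$

Hence $|Q(\beta)-Q(-\beta)|\le(\alpha/2)\max_{[-R,R]}|Q|$. By the Hahn–Banach and Riesz theorems, this functional is represented on these polynomials by a signed measure $\tau$ on $[-R,R]$ of total variation norm at most $\alpha/2$.

Taking $Q=1$ shows that its positive and negative parts $\tau^\pm$ have the same mass $\eta\le\alpha/4$. The probability measures

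$$\lambda_+=\frac{[\beta]+\tau^-}{1+\eta},\qquad \lambda_-=\frac{[-\beta]+\tau^+}{1+\eta}$$

have the required atoms and have equal moments through degree $J$.

**Bounding higher degrees.** Express $f$ through the vectors $y_ix_i$ and average over the labels. This gives a function $\bar f$ on $\mathbb R^{kd}$ bounded by one. For a standard Gaussian $\zeta\in\mathbb R^{kd}$, its Hermite expansion yields

$$\mathbb E\bar f(v+\zeta)=\sum_{j\ge0}\frac{\langle f_j,v^{\otimes j}\rangle}{\sqrt{j!}},\qquad \sum_j\|f_j\|^2\le1.$$

Substitute $v=(s_1u,\dots,s_ku)$, with the $s_i$ independent from $\lambda_\pm$. The terms with $j\le J$ have the same expectation for both signs.

For an independent copy $u'$ of $u$, we have $\mathbb E\langle u,u'\rangle^{2j}\le(2j-1)!!/d^j\le(j/d)^j$. Thus, for fixed $s$,

$$\mathbb E_u\langle f_j,v^{\otimes j}\rangle^2\le\|\mathbb E_uv^{\otimes2j}\|\le\|s\|^{2j}(j/d)^{j/2}.$$

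Since $\|s\|^2\le kR^2$ and $j!\ge(j/e)^j$, the expected absolute value of the $j$th term is at most

$$\big(ekR^2/\sqrt{jd}\big)^{j/2}.$$

Choose $c_2$ so that $ekR^2\le\sqrt{Jd}/4$. Every term with $j>J$ is then at most $2^{-j}$. Summing over $j>J$ and over both signs bounds the expected difference by $2^{1-J}$, which proves the lemma. ∎
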